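# Inductive Inference of Regular Languages from Systematic Samplings: A Transcendence Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Jain and Kinber, a learner sees, in arbitrary order, only those elements of the target language whose positions belong to a fixed set. It must converge to a grammar for a set lying between these data and the target. We determine when *systematic sampling*, which selects the words in positions $\lfloor n\alpha\rfloor$ of the length-lexicographic order ($\alpha>1$), makes regular languages learnable in this sense. Over an alphabet with at least two letters, the regular languages of exponential growth are learnable if and only if $\alpha$ is computable and transcendental. The same condition is necessary and sufficient for finitely many learners to cover all infinite regular languages, and then two learners suffice. These learners also find a finite automaton that is correct outside a language of polynomial growth. For algebraic $\alpha$, even noncomputable learners fail. We further show that the regular languages of exponential growth are learnable from their words in prime positions.

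**Keywords:** Inductive inference, samplings, regular languages, Beatty sequences, Pisot numbers.

## 1 Introduction

Suppose that the words of an unknown regular language are shown to a learner one by one, in an order chosen by an adversary, and that the learner proposes a grammar after each word. Gold [Gol67] proved that no learner can always converge to a correct grammar. The obstacle is that positive data never refute a conjecture that is too large. Known ways around it include restricting the class of targets [Ang80, Ang82], restricting the order of presentation [Gol67], and drawing the examples from a suitable distribution [Ang88].

Jain and Kinber [JK10] proposed a model in which the teacher shows only part of the language. A set $A$ of positions, called a *sampling*, is fixed for all targets. The learner receives the elements that occupy these positions in the increasing enumeration of the target. They still arrive in adversarial order, and their positions are not disclosed. The final conjecture must contain the data and be contained in the target. Arbitrary subsets of the target had been considered in [JK08], and were recently studied in [KW25].

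A motivating example in [JK10] is a teacher who presents every second element. The theorems of that paper compare learning criteria by means of classes built by diagonalization and self-reference. They do not say what a simple sampling does to a familiar class of languages.

We answer this question for regular languages and for the teacher who presents "every $\alpha$-th word", that is, the words in positions $\lfloor n\alpha\rfloor$. Here the *step* $\alpha>1$ is a real number. Inserting or deleting one word shifts all later positions, so one may hope that such a sample exposes a conjecture that is too large. Whether it does depends on the arithmetic nature of the step. An infinite regular language has either polynomial or exponential growth, and for computable $\alpha$ we obtain the following (Theorem 16).

| step $\alpha$ | polynomial growth | exponential growth |
|---|---|---|
| rational | not learnable | not learnable |
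| algebraic irrational | learnable | not learnable |
| transcendental | learnable | learnable |

Thus the regular languages of exponential growth can be learnt from every $e$-th word or from every $\pi$-th word. They cannot be learnt from every second word, from every $\sqrt2$-th word, or from all their words. Each negative entry remains true for finite teams of noncomputable, behaviourally correct learners (Theorem 14). For teams, and the related learning with lists, see [Smi82, CPT25].

The criterion of [JK10] would be met by a grammar for the sample alone. Our learners for systematic samplings do more. For a target of exponential growth, they find a finite automaton that errs only on a language of polynomial growth. For a natural class of prefix-closed languages, which is not learnable from full texts, the automaton is exactly correct (Corollary 17). We make no claims about efficiency.

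At a computable transcendental step, two learners cover all infinite regular languages. One learner suffices for some of these steps but not for others (Theorem 18). Jain and Kinber also asked when learners for different samplings can be merged. For the languages of exponential growth, one learner serves all the steps $e,e^2,e^3,\ldots$, whereas none serves both $e$ and $2e$ (Theorem 19). Finally, a sieve argument shows that these languages are learnable from their words in prime positions (Theorem 21).

Our tools have the following origins. Positions in a regular language are the numerical values in the numeration systems of Lecomte and Rigo [LR01], and Proposition 6 is a form of their formula for these values. Proposition 7 is a classical argument of Pisot [Pis38, Sal63]. The closest precedents we know for an algebraic threshold are Mauduit's work on equidistribution along substitutive sequences [Mau89] and the description of eigenvalues of substitutions in [FMN96]. Neither concerns learning. For learning, we have to compare the positions of the same word in two different languages, and deduce an exact equality of positions from an inclusion of samples.

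## 2 Preliminaries

### 2.1 Notations

Let $N=\{0,1,2,\ldots\}$. Fix a finite ordered alphabet $\Sigma$ containing letters $0<1$. Words are ordered first by length and then lexicographically, which identifies $\Sigma^*$ with $N$. For a language $L$ and any word $w$, the *rank* of $w$ is
$$r_L(w)=\mathrm{card}\{v\in L\mid v<w\}.$$

Automata are finite and deterministic. A nonempty word $y$ is a *loop after* $x$ if $x$ and $xy$ lead to the same state. A regular language is *polynomial* if the number of its words of length at most $n$ is polynomially bounded, and *exponential* otherwise. Finite languages count as polynomial. An automaton accepts an exponential language iff there are words $x,z$ and loops $y_0<y_1$ after $x$, of equal length, such that $xz$ is accepted (see [SYZS92]). This property is decidable. We consider three classes:

- REG, the infinite regular languages over $\Sigma$;
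- PREG, the polynomial members of REG;
- EREG, the exponential members of REG.

A polynomial $f=\sum_j f_jX^j$ *annihilates* a sequence $u$ if $\sum_j f_ju_{n+j}=0$ wherever this sum is defined. An integer sequence is *recurrent* if a monic $f\in\mathbb Z[X]$ annihilates it from some index on. Recurrent sequences are closed under integer linear combinations, partial sums, and restriction to arithmetic progressions. The number of words of length $n$ in a regular language is recurrent.

For large $n$, a recurrent sequence has a unique expression $\sum_\beta P_\beta(n)\beta^n$. Here the $\beta$ are nonzero algebraic integers, and the $P_\beta$ are nonzero polynomials over the field $\overline{\mathbb Q}$ of algebraic numbers. We call these $\beta$ the *roots* of the sequence. They are closed under algebraic conjugation.

For any expression of this form, also with complex coefficients, each $\beta^n$ is a fixed linear combination of shifts of the sequence. Hence all roots have modulus less than $1$ if the sequence tends to $0$, and at most $1$ if it is polynomially bounded. By Kronecker's theorem, a nonzero algebraic integer whose conjugates all have modulus at most $1$ is a root of unity.

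Let $\mathbb T=\mathbb R/\mathbb Z$. We write $\{x\}$ for the fractional part of $x$ and $\|x\|$ for its distance to the nearest integer. We use three standard facts (see [KN74]).

- A nonempty closed subsemigroup of $\mathbb T^m$ is a subgroup.
- A closed subgroup of $\mathbb T^m$ is the intersection of the kernels of the characters $x\mapsto k\cdot x$, $k\in\mathbb Z^m$, that vanish on it.
- (Weyl) If $\theta$ is irrational and $1,P_1,\ldots,P_m\in\mathbb Q[X]$ are linearly independent, then the points $(\theta P_1(j),\ldots,\theta P_m(j))$, $j\in N$, are dense in $\mathbb T^m$.

### 2.2 Preliminaries for Learning

Let $W_0,W_1,\ldots$ be an acceptable numbering of the recursively enumerable (r.e.) languages. A *text* for $X$ is an infinite sequence listing exactly the elements of $X$, possibly with repetitions and pauses. Its initial segment of length $n$ is written $T[n]$. A *learner* maps finite sequences to indices. It is computable unless we say otherwise.

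A *sampling* is a set $A\subseteq N$, always infinite in this paper. For an infinite language $L$, its *sample* is
$$L[A]=\{w\in L\mid r_L(w)\in A\}.$$

**Definition 1.** [JK10]

(a) $\mathbf M$ $\mathbf{SublangBc}_A$-*identifies* $L$ iff, for each text $T$ for $L[A]$, we have $L[A]\subseteq W_{\mathbf M(T[n])}\subseteq L$ for all large $n$. If in addition $\mathbf M(T[n])$ is eventually constant on each such text, then $\mathbf M$ $\mathbf{SublangEx}_A$-*identifies* $L$.

(b) A class belongs to $\mathbf{SublangEx}_A$ iff one learner $\mathbf{SublangEx}_A$-identifies all its members. It belongs to $\mathbf{UniSublangEx}_{\mathcal A}$ iff one learner does so for all $A\in\mathcal A$. The $\mathbf{Bc}$ versions are defined likewise.

For $A=N$, this is ordinary learning from text. Our negative results use the locking sequence argument of [BB75].

**Proposition 2.** *Suppose a possibly noncomputable $\mathbf M$ $\mathbf{SublangBc}_A$-identifies $L$. Then there is a finite $D\subseteq L[A]$ such that $\mathbf M$ does not $\mathbf{SublangBc}_{A'}$-identify $L'$ whenever $D\subseteq L'[A']\subseteq L[A]$ and $L[A]\not\subseteq L'$.*

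*Proof.* There is a finite sequence $\sigma$ over $L[A]$ such that $L[A]\subseteq W_{\mathbf M(\sigma\tau)}$ for all $\tau$ over $L[A]$. Otherwise, alternating bad extensions with an enumeration of $L[A]$ would give a text on which $\mathbf M$ errs infinitely often. Let $D$ be the set of words in $\sigma$. Then $\mathbf M$ fails on every text for $L'[A']$ that begins with $\sigma$. ∎

## 3 Definitions for Learning from Systematic Samplings

We allow the teacher an arbitrary starting point.

**Definition 3.** Let $\alpha>1$ and $0\le\rho<\alpha$. The Beatty sequence $A=\{\lfloor n\alpha+\rho\rfloor\mid n\in N\}$ is a *systematic sampling* with *step* $\alpha$ and *rate* $\theta=1/\alpha$. For $\rho=0$ we denote it by $A_\alpha$.

The set $A_\alpha$ is recursive iff $\alpha$ is computable. A number $m\in N$ lies in $A$ iff the interval $[(m-\rho)\theta,(m+1-\rho)\theta)$ contains an integer. Let $I$ be the image of $((\rho-1)\theta,\rho\theta]$ in $\mathbb T$. Then
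$$m\in A\iff m\theta\in I. \tag{1}$$
We call $I$ the *arc* of $A$. It has length $\theta<1$. Its interior is written $I^\circ$ and its closure $\overline I$.

**Definition 4.** A class $\mathcal L$ is *rigid* for $A$ iff, for $L,L'\in\mathcal L$, the inclusion $L'[A]\subseteq L[A]$ implies $L'[A]=L[A]$.

**Proposition 5.** *(a) If $L'[A]\subseteq L[A]$ and $r_{L'}(w)=r_L(w)$ for infinitely many $w$, then $L'[A]=L[A]$.*

*(b) Let $A$ be recursive, and let $\mathcal L\subseteq\mathrm{REG}$ be given by a recursive list of automata. If $\mathcal L$ is rigid for $A$, then $\mathcal L\in\mathbf{SublangEx}_A$. Moreover, the learner finds in the limit an automaton for a member of $\mathcal L$ that has the same sample as the target.*

*Proof.* (a) The number of elements of $L[A]$ below $w$ is $\mathrm{card}\{m\in A\mid m<r_L(w)\}$. So the two samples have equally many elements below arbitrarily large words.

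(b) Let $L_0,L_1,\ldots$ be the list. The sets $L_i[A]$ are uniformly recursive. On $T[n]$, choose the least $i\le n$, if any, such that $L_i[A]$ contains the data, and output a fixed grammar for $L_i[A]$. For a target $L$, this choice converges to the least $i$ with $L[A]\subseteq L_i[A]$. By rigidity, $L_i[A]=L[A]$. ∎

## 4 Results

We first show that EREG is rigid when the step is transcendental. Three propositions prepare the proof. The first shows that exchanging loops changes ranks additively.

**Proposition 6.** *Fix an automaton for $L$.*

*(a) If $y$ is a loop after $x$, then $n\mapsto r_L(xy^nz)$ is recurrent for every $z$.*

*(b) Let $y_0<y_1$ be loops after $x$ of equal length. There is a recurrent sequence $U_L$, whose roots are eigenvalues of the adjacency matrix of the automaton, such that*
$$r_L(x'y_1v)-r_L(x'y_0v)=U_L(|v|)$$
*for all $v$ and all $x'$ leading to the same state as $x$. If $x'y_0v\in L$, then $U_L(|v|)\ge1$.*

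*Proof.* (a) A word of $L$ below $xy^nz$ is either shorter, or has the same length and first differs from $xy^nz$ inside $x$, inside a copy of $y$, or inside $z$. The numbers of words of the first two kinds are recurrent in $n$. The number belonging to the copy of $y$ followed by $y^iz$ is independent of $n$ and recurrent in $i$, and it is summed over $i<n$. The number of words of the last kind is constant.

(b) The difference counts the words of $L$ in the interval $[x'y_0v,\,x'y_1v)$, which gives the last assertion. The prefixes $x'y_0$ and $x'y_1$ lead to the same state. Hence the counted words with one of these two prefixes are, together, as many as the words $v'\in\Sigma^{|v|}$ with $xy_0v'\in L$. So we can take
$$U_L(m)=\sum_{y_0\le y<y_1}\mathrm{card}\{v'\in\Sigma^m\mid xyv'\in L\}.\qquad∎$$

**Proposition 7.** *Let the reals $1,\theta_1,\ldots,\theta_m$ be linearly independent over $\overline{\mathbb Q}$, and let $u^1,\ldots,u^m$ be recurrent. If $\|\sum_j\theta_ju^j_n\|\to0$, then $u^j_n=0$ for all $j$ and all large $n$.*

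*Proof.* Let $v_n$ be an integer nearest to $\sum_j\theta_ju^j_n$, and put $\delta_n=\sum_j\theta_ju^j_n-v_n$. Choose a monic $f\in\mathbb Z[X]$ that eventually annihilates all the $u^j$. For large $n$, the integer $\sum_if_iv_{n+i}$ equals $-\sum_if_i\delta_{n+i}$, which tends to $0$. So $v$ is recurrent.

Since $\delta_n\to0$, the coefficient of $n^k\beta^n$ in $\delta_n$ vanishes whenever $|\beta|\ge1$. This coefficient is $\sum_j\theta_j\gamma_j-\gamma$, where $\gamma_j,\gamma\in\overline{\mathbb Q}$ are the corresponding coefficients of $u^j$ and $v$. By independence, all $\gamma_j$ vanish. Hence each integer sequence $u^j$ tends to $0$. ∎

For $m=1$, the independence hypothesis says that $\theta_1$ is transcendental.

**Proposition 8.** *Let $I$ be an arc of length $\theta\in(0,1)$, let $a,b$ be coprime positive integers, and let $s,s'\in\mathbb T$. Suppose that $bt+s'\in I^\circ$ implies $at+s\in\overline I$, for all $t\in\mathbb T$. Then $a=b=1$ and $s=s'$.*

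*Proof.* Taking closures gives $\{t\mid bt+s'\in\overline I\}\subseteq\{t\mid at+s\in\overline I\}$. These sets consist of $b$ and $a$ disjoint nondegenerate closed arcs, respectively. Both have measure $\theta$, so they coincide. Hence $a=b$, and both equal $1$. Finally, $\overline I-s'=\overline I-s$ gives $s=s'$. ∎

We can now compare two samples. For later use, we allow them to come from different samplings.

**Theorem 9.** *Let $A'$ and $A$ be systematic samplings with rates $\theta'$ and $\theta$, where $\theta'$ is transcendental. Suppose $L'\in\mathrm{EREG}$, $L\in\mathrm{REG}$ and $L'[A']\subseteq L[A]$. Then*

*(a) $L'-L$ is polynomial;*

*(b) $1,\theta,\theta'$ are linearly dependent over $\overline{\mathbb Q}$;*

*(c) if $A'=A$, then $L'[A]=L[A]$.*

*Proof.* Let $I'$ and $I$ be the arcs of $A'$ and $A$. Let $R=L'-L$ if this language is exponential, and $R=L'\cap L$ otherwise. In either case $R$ is exponential. In the product automaton of $L'$ and $L$, choose $x,z$ and loops $y_0<y_1$ after $x$, of equal length, with $xz\in R$.

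For $\epsilon\in\{0,1\}^n$, put $w_\epsilon=xy_{\epsilon_{n-1}}\cdots y_{\epsilon_0}z$. All these words lie in $R$. By Proposition 6,
$$r_{L'}(w_\epsilon)=c'_n+\sum_{i<n}\epsilon_iu'_i,\qquad r_L(w_\epsilon)=c_n+\sum_{i<n}\epsilon_iu_i,$$
where $c',c,u',u$ are recurrent and $u'_i\ge1$.

Let $p_i=(\theta'u'_i,\theta u_i)\in\mathbb T^2$. Let $H$ be the closure of the set of finite sums of limit points of the sequence $(p_i)$. Then $H$ is a closed subgroup. By compactness, a character $(k',k)$ vanishes on $H$ iff
$$\|k'\theta'u'_i+k\theta u_i\|\to0. \tag{2}$$

Let $(s',s)$ be any limit point of the sequence $(\theta'c'_n,\theta c_n)$. Every element of $H$ can be approximated by a sum of finitely many $p_i$ with distinct indices. We can then choose $n$ above these indices with $(\theta'c'_n,\theta c_n)$ close to $(s',s)$. Therefore
$$(s',s)+H\ \subseteq\ \text{the closure of }\{(\theta'r_{L'}(w_\epsilon),\,\theta r_L(w_\epsilon))\mid \epsilon\in\{0,1\}^*\}. \tag{3}$$

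(a) By Proposition 7, (2) fails when $k=0$ and $k'\neq0$. So $H$ projects onto the whole first coordinate. By (3) and (1), some $w_\epsilon$ belongs to $L'[A']$, and hence to $L$. Thus $R\ne L'-L$, which proves (a). It also follows that $R\subseteq L$, and so $u_i\ge1$.

(b) By the inclusion of samples, $\theta'r_{L'}(w_\epsilon)\in I'$ implies $\theta r_L(w_\epsilon)\in I$. Together with (3), this shows that
$$(s',s)+H\ \text{ misses the nonempty open set }\ (I')^\circ\times(\mathbb T-\overline I). \tag{4}$$
So $H\ne\mathbb T^2$, and (2) holds for some $(k',k)\ne(0,0)$. Since $u'_i,u_i\ge1$, Proposition 7 gives (b).

(c) Now $\theta'=\theta$, and we can take $I'=I$. By Proposition 7, (2) holds iff $k'u'_i+ku_i=0$ for all large $i$. A nonzero such pair exists. Hence $u_i/u'_i$ is eventually a constant $a/b$, with $a,b$ coprime and positive.

The characters vanishing on $H$ are then the multiples of $(a,-b)$, so $H=\{(bt,at)\mid t\in\mathbb T\}$. By (4) and Proposition 8, $s=s'$. This holds for every limit point $(s',s)$, so $\|\theta(c_n-c'_n)\|\to0$. Another application of Proposition 7 gives $c_n=c'_n$ for large $n$. Thus $r_L$ and $r_{L'}$ agree on infinitely many words $xy_0^nz$, and Proposition 5(a) applies. ∎

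For polynomial languages, irrationality is enough.

**Proposition 10.** *Let $A$ be a systematic sampling with irrational rate $\theta$. If $L,L'\in\mathrm{PREG}$ and $L'[A]\subseteq L[A]$, then $L'-L$ is finite and $L'[A]=L[A]$.*

*Proof.* Let $R=L'-L$ if this language is infinite, and $R=L'\cap L$ otherwise. In the product automaton, choose a loop $y$ after some $x$ with $xy^*z\subseteq R$.

The sequences $r_{L'}(xy^nz)$ and $r_L(xy^nz)$ are recurrent and polynomially bounded, so their roots are roots of unity. Both tend to infinity. Hence, along a suitable progression $n=n_0+gj$, $j\in N$, they equal nonconstant rational polynomials $P'(j)$ and $P(j)$. By Weyl's theorem, $\theta P'(j)\in I$ for some $j$. So $R$ meets $L'[A]\subseteq L$, and $L'-L$ is finite.

For all $j$, $\theta P'(j)\in I$ implies $\theta P(j)\in I$. By Weyl's theorem, $1,P,P'$ must be linearly dependent. Thus $P=P(0)+aQ$ and $P'=P'(0)+bQ$, with $a,b$ coprime and positive and $Q\in\mathbb Q[X]$ nonconstant. The points $\theta Q(j)$ are dense in $\mathbb T$. So Proposition 8 gives $a=b=1$ and $\theta(P(0)-P'(0))\in\mathbb Z$. As $\theta$ is irrational, $P=P'$. Now apply Proposition 5(a). ∎

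We turn to the negative results. Learning becomes impossible when a sample contains an entire target language.

**Proposition 11.** *Let $A$ be a sampling, and allow noncomputable learners.*

*(a) If $\mathbf M$ $\mathbf{SublangBc}_A$-identifies $L$ and $R\subseteq L[A]$ is infinite, then $\mathbf M$ fails on some finite variant of $R$.*

*(b) Let $\mathcal C$ be a nonempty class of infinite languages that is closed under finite variants. Suppose that $L[A]$ contains a member of $\mathcal C$ for each $L\in\mathcal C$. Then no finite set of learners contains, for each $L\in\mathcal C$, one that $\mathbf{SublangBc}_A$-identifies $L$.*

*Proof.* Given a finite $D\subseteq L[A]$, choose $w<w'$ in $L[A]$ above all elements of $D$. Put
$$L^D=\{v\in L\mid v\le w\}\cup\{v\in R\mid v>w'\}.$$
This is a finite variant of $R$. It satisfies $L^D\subseteq L$, $D\subseteq L^D[A]\subseteq L[A]$ and $w'\in L[A]-L^D$. So (a) follows from Proposition 2.

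For (b), suppose that such a finite set exists, and start with any $L_0\in\mathcal C$. Given $L_j$, choose $\mathbf M_j$ in the set that identifies it, and take $D_j$ from Proposition 2. Let $L_{j+1}=L_j^{D_0\cup\cdots\cup D_j}$, formed with some $R\in\mathcal C$ contained in $L_j[A]$.

For $i<j$ we have $D_i\subseteq L_j[A]\subseteq L_i[A]$. Also $L_i[A]\not\subseteq L_j$, because $L_j\subseteq L_{i+1}$. So $\mathbf M_i$ fails on $L_j$. The learners $\mathbf M_0,\mathbf M_1,\ldots$ are therefore distinct, a contradiction. ∎

For an algebraic rate $\theta$, we shall build a language whose word counts, multiplied by $\theta$, are nearly integers. Recall that a *Pisot number* is a real algebraic integer greater than $1$ whose other conjugates have modulus less than $1$. Every real number field is generated by a Pisot number [Sal63, Chapter I]. We need a generator with an additional property.

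**Proposition 12.** *For every real algebraic $\theta$, there is a Pisot number $\beta$ with $\theta\in\mathbb Q(\beta)$ whose minimal polynomial is $X^d-c_1X^{d-1}-\cdots-c_d$, with all $c_j\ge2$.*

*Proof.* If $\theta$ is rational, take $\beta=2$. Otherwise, let $\xi$ be a Pisot generator of $\mathbb Q(\theta)$, and let $\sigma_2,\ldots,\sigma_d$ be the embeddings of this field in $\mathbb C$ other than the identity. The map $\sigma=(\sigma_2,\ldots,\sigma_d)$ takes values in the real vector space
$$V=\{(z_2,\ldots,z_d)\mid z_i=\overline{z_j}\text{ whenever }\sigma_i=\overline{\sigma_j}\}.$$

The group $\sigma(\mathbb Z[\xi])$ contains a basis of $V$, being a projection of a full lattice under the Minkowski embedding. Multiplying this basis by $\sigma(\xi^n)$ gives bases inside the group whose vectors tend to $0$. Hence the group is dense in $V$.

Choose $\eta\in\mathbb Z[\xi]$ with $\sigma(\eta)$ so close to $(-\frac12,\ldots,-\frac12)$ that all $|\sigma_i(\eta)|<1$ and the real polynomial $\prod_{i\ge2}(X-\sigma_i(\eta))$ has positive coefficients. Let $\beta=\eta+\xi^n$. As $n\to\infty$, we have $\beta\to\infty$ and $\sigma(\beta)\to\sigma(\eta)$. So, for large $n$, $\beta$ is a Pisot number of degree $d$.

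Write $\prod_{i\ge2}(X-\sigma_i(\beta))=\sum_{j<d}b_jX^{d-1-j}$, and put $b_d=0$. Then $c_j=\beta b_{j-1}-b_j$. Each $b_{j-1}$ has a positive limit, so each $c_j$ tends to infinity. ∎

**Proposition 13.** *Let $A$ be a systematic sampling with algebraic rate $\theta$ and arc $I$. There are an ordered alphabet $\Gamma$, letters $\mathsf a<\mathsf b$ in $\Gamma$, and an exponential regular language $G\subseteq\Gamma^*$ with the following property. For each $s\in\mathbb Z$, there is a word $z_s$ such that every $w\in\{\mathsf a,\mathsf b\}^*z_s$ belongs to $G$ and satisfies $\theta(r_G(w)+s)\in I$.*

*Proof.* Take $\beta$ and $c_1,\ldots,c_d$ from Proposition 12. Choose an integer $q\ge1$ with $q\theta=\sum_{j<d}t_j\beta^j$, where $t_j\in\mathbb Z$. If $\theta$ is irrational, take $q$ so large that the points $j\theta$, $j<q$, meet every arc of length $\theta/3$.

The alphabet $\Gamma$ has $c_j$ letters of *weight* $j$, for $1\le j\le d$, and further letters $\mathsf e_0<\cdots<\mathsf e_{q-1}$. Its two least letters $\mathsf a<\mathsf b$ have weight $1$. Let $C$ be the prefix code consisting of the words $\gamma^j$, where $\gamma$ has weight $j$. Put
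$$G=C^*\{\mathsf e_0,\ldots,\mathsf e_{q-1}\}.$$

Let $v_n$ count the words of length $n$ in $C^*$. Then $v_n=\sum_jc_jv_{n-j}$ for $n\ge d$. Thus $v_n=\kappa\beta^n+O(\lambda^n)$, with constants $\kappa$ and $0<\lambda<1$. The language $G$ has $g_n=qv_n$ words of length $n+1$, and
$$\theta g_n=\sum_jt_j\beta^jv_n=\sum_jt_jv_{n+j}+O(\lambda^n).$$
Consequently $\sum_n\|\theta g_n\|<\infty$.

Let $w=\gamma_{n-1}\cdots\gamma_0\mathsf e_j$, with all $\gamma_i\in\{\mathsf a,\mathsf b\}$. Count the shorter words of $G$, and then the words of equal length according to their first difference from $w$. This gives
$$r_G(w)=\sum_{i<n}g_i+\sum_{i:\,\gamma_i=\mathsf b}g_i+j.$$
So, for $w\in\{\mathsf a,\mathsf b\}^*\mathsf a^m\mathsf e_j$, the point $\theta(r_G(w)+s)$ is within $2\sum_{i\ge m}\|\theta g_i\|$ of
$$\theta\Big(s+j+\sum_{i<m}g_i\Big). \tag{5}$$

If $\theta$ is irrational, choose $m$ to make this error less than $\theta/3$. Then choose $j<q$ to put (5) in the middle third of $I$. If $\theta$ is rational, then $q\theta\in\mathbb Z$ and the error is $0$. Take $m=0$. As $j$ ranges over $0,\ldots,q-1$, the point (5) takes all values in $\theta\mathbb Z$ modulo $1$, and one of these lies in $I$ by (1). In both cases let $z_s=\mathsf a^m\mathsf e_j$. ∎

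**Theorem 14.** *Let $A$ be a systematic sampling with step $\alpha$. If $\alpha$ is algebraic, then for any finitely many learners, computable or not, some member of $\mathrm{EREG}$ is $\mathbf{SublangBc}_A$-identified by none of them. If $\alpha$ is rational, the same holds for $\mathrm{PREG}$.*

*Proof.* Take $G$ from Proposition 13. A *block code* is a morphism $h:\Gamma^*\to\Sigma^*$ that maps the letters, in strictly increasing order, to words of a common length. Let $\mathcal C\subseteq\mathrm{EREG}$ consist of the finite variants of the languages $xh(G)z$, where $h$ is a block code and $x,z\in\Sigma^*$.

Suppose $L$ is a finite variant of $xh(G)z$. The map $w\mapsto xh(w)z$ preserves order. Hence there is an integer $s$ such that, for all long $w\in G$, the word $xh(w)z$ belongs to $L$ and has rank $r_G(w)+s$. By (1), $L[A]$ contains all but finitely many words of
$$x\{h(\mathsf a),h(\mathsf b)\}^*h(z_s)z.$$
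Choose a block code $h'$ whose values are concatenations of $h(\mathsf a)$ and $h(\mathsf b)$. Then $L[A]$ contains a finite variant of $xh'(G)h(z_s)z$, which is a member of $\mathcal C$. Proposition 11(b) applies.

If $\alpha$ is rational, then $A$ has some period $q$. Let $\mathcal C$ consist of the finite variants of the infinite regular subsets of $0^*$. Suppose the lengths of the words of $L\in\mathcal C$ have eventual period $p$. If $0^n\in L[A]$ and $n$ is large, then $0^n(0^{pq})^*\subseteq L[A]$. Again Proposition 11(b) applies. ∎

It remains to deal with nonrecursive samplings.

**Proposition 15.** *Let $A$ be a systematic sampling. If $\mathrm{EREG}$ or $\mathrm{PREG}$ is a finite union of classes in $\mathbf{SublangEx}_A$, then $A$ is recursive.*

*Proof.* Let $L=\{0,1\}^*0$ in the first case and $L=0^*0$ in the second. For finite $F\subseteq L-L[A]$, obtain $L_F$ from $L$ by changing the last letter of each word of $F$ to $1$. The ranks of the other words do not change, so $L_F[A]=L[A]$.

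Suppose that $L[A]$ is not r.e., and fix a text for it. Consider those of the finitely many learners that identify some $L_F$. On this text, each of them converges to a grammar for an r.e. set $W$ with $L[A]\subseteq W$ and $W-L$ finite. The set $W-L[A]$ must be infinite, so it contains a word of $L$. Let $F$ consist of one such word for each of these learners. Then no learner identifies $L_F$. This contradiction shows that $L[A]$, and hence $A$, is r.e.

If the rate $\theta$ is rational, $A$ is periodic. Otherwise, fix $n$ such that $\{n\theta\}>1/2$ and the points $j\theta$, $j<n$, meet every arc of length $1/2$. The window $[s,s+n)$ contains at most $\lceil n\theta\rceil$ elements of $A$. Equality holds iff $s\theta$ lies in a certain arc of length $\{n\theta\}$. So every $m\ge n$ belongs to a window where equality holds. To decide whether $m\in A$, enumerate $A$ until $\lceil n\theta\rceil$ elements have appeared in one window of length $n$ containing $m$. ∎

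We now have the main result.

**Theorem 16.** *For a systematic sampling $A$ with step $\alpha$, the following are equivalent.*

*(a) $A$ is recursive and $\alpha$ is transcendental.*

*(b) $\mathrm{EREG}\in\mathbf{SublangEx}_A$.*

*(c) $\mathrm{REG}$ is a union of two classes in $\mathbf{SublangEx}_A$.*

*(d) $\mathrm{REG}$ is a union of finitely many classes in $\mathbf{SublangEx}_A$.*

*Furthermore, $\mathrm{PREG}\in\mathbf{SublangEx}_A$ iff $A$ is recursive and $\alpha$ is irrational.*

*In the positive cases, the learner for $\mathrm{EREG}$ also finds in the limit an automaton whose language differs from the target by a polynomial language. The learner for $\mathrm{PREG}$ finds one whose language is a finite variant of the target.*

*Proof.* Under (a), EREG and PREG are rigid by Theorem 9(c) and Proposition 10. So (b) and (c) follow from Proposition 5(b). Clearly (c) implies (d). Each of (b) and (d) implies (a), by Theorem 14 and Proposition 15. The equivalence for PREG follows in the same way.

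The automaton found in Proposition 5(b) accepts a language with the same sample as the target. Applying Theorem 9(a), or Proposition 10, in both directions bounds the symmetric difference. ∎

Some errors are unavoidable, since the languages $L_F$ above all have the same sample. They disappear in a class whose members differ substantially from each other. Let $\mathcal F$ be the class of nonempty prefix-closed regular languages $L$ such that $L\cap w\Sigma^*$ is exponential for each $w\in L$.

**Corollary 17.** *$\mathcal F$ is not learnable from full texts. If $A$ is a recursive systematic sampling with transcendental step, then one algorithm converges, on every text for $L[A]$ with $L\in\mathcal F$, to an automaton accepting exactly $L$.*

*Proof.* The class contains $\{0,1\}^*$. It also contains, for each $k\ge2$, the language of binary words without the factor $0^k$. So the first claim follows from Proposition 2 with $A=A'=N$.

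Membership of a regular language in $\mathcal F$ is decidable, so Proposition 5(b) applies to $\mathcal F$. If $L,L'\in\mathcal F$ and $w\in L'-L$, then $L'-L$ contains the exponential language $L'\cap w\Sigma^*$. By Theorem 9(a), members of $\mathcal F$ with the same sample are therefore equal. ∎

Next we show that transcendence does not determine whether the two learners in Theorem 16(c) can be replaced by one.

**Theorem 18.** *(a) Every open interval in $(1,\infty)$ contains a computable $\alpha$ with $\mathrm{REG}\in\mathbf{SublangEx}_{A_\alpha}$.*

*(b) There is a computable transcendental $\alpha$ with $\mathrm{REG}\notin\mathbf{SublangBc}_{A_\alpha}$.*

*Proof.* With $\theta=1/\alpha$, (1) says that $m-1\in A_\alpha$ iff $0<\{m\theta\}\le\theta$.

(a) By Theorem 9 and Propositions 5 and 10, it suffices to make $\theta$ computable and transcendental, and to exclude $L'[A_\alpha]\subseteq L[A_\alpha]$ for all $L'\in\mathrm{PREG}$ and $L\in\mathrm{EREG}$.

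Fix such a pair and an interval $J\subseteq(\delta,1-\delta)$ of rates, where $\delta>0$ is rational. For $w\in L'$, put $m=r_{L'}(w)+1$ and $g=r_L(w)+1$. As $w$ increases, $m\to\infty$ and $g/m\to\infty$. So we can effectively find a word $w$ and a closed rational subinterval of $J$ on which $0<\{m\theta\}<\delta$ and $\{g\theta\}>1-\delta$. For all rates in this subinterval, $w\in L'[A_\alpha]-L[A_\alpha]$.

Treat all pairs in turn. At stage $j$, also exclude the $j$-th algebraic number and at least halve the interval. The nested intervals determine the required $\theta$.

(b) Let $\theta=\sum_{k\ge1}2^{-k!}$, a computable Liouville number. Its binary expansion begins with $11$ and has no other occurrence of $11$. So $0<\{2^n\theta\}\le\theta$ for all $n$. In $L=\{0,1\}^*$, the word $0^n$ has rank $2^n-1$. Hence $0^*\subseteq L[A_\alpha]$, and Proposition 11(a) applies. ∎

We now consider learners that are not told the step. For the single class EREG, we obtain both a sufficient condition for merging learners and a non-union result.

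**Theorem 19.** *(a) Let $\alpha_0,\alpha_1,\ldots$ be uniformly computable steps such that $1,1/\alpha_i,1/\alpha_j$ are linearly independent over $\overline{\mathbb Q}$ whenever $i\ne j$. Then $\mathrm{EREG}\in\mathbf{UniSublangEx}_{\{A_{\alpha_j}\mid j\in N\}}$. This applies to $\alpha_j=e^{j+1}$.*

*(b) For every $\alpha>1$, $\mathrm{EREG}\notin\mathbf{UniSublangBc}_{\{A_\alpha,A_{2\alpha}\}}$.*

*Proof.* (a) The samples $L[A_{\alpha_j}]$, for $L\in\mathrm{EREG}$ and $j\in N$, are uniformly recursive. By Theorem 9(b) and (c), none properly contains another. So the learner of Proposition 5(b), run over all these samples, succeeds.

(b) Let $L=\{0,1\}^*0^k$, where $2^k>2\alpha+1$. Write $L[A_\alpha]=\{w_0<w_1<\cdots\}$, and fix $t\ge1$. We define $L'$ as follows. For each $i<t$, take $w_i$ and
$$\lfloor2(i+1)\alpha\rfloor-\lfloor2i\alpha\rfloor-1$$
further binary words that differ from $w_i$ only in the last $k$ letters. These lie between $w_i$ and the next word of $L$. This gives $\lfloor2t\alpha\rfloor$ words in all. Add all words of $L$ of rank at least $\lfloor2t\alpha\rfloor$, which therefore keep their ranks.

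Then $L'\in\mathrm{EREG}$, $w_t\notin L'$, and
$$L'[A_{2\alpha}]=\{w_i\mid i<t\}\cup\{w_{2i}\mid i\ge t\}\subseteq L[A_\alpha].$$
Since $t$ is arbitrary, Proposition 2 applies. ∎

Our last result concerns the set $\mathbb P$ of primes. We again exchange loops, but now use a sieve to show that two different ranks of a word are seldom both prime. The following estimate will control the error terms. Its method of counting is in the spirit of Konyagin's work on integers with missing digits [Kon01].

**Proposition 20.** *Let $f\in\mathbb Z[X]$ be monic of degree $d\ge1$, with neither $0$ nor a root of unity among its roots. Let $(t_i)_{i\ge i_0}$ be a sequence in $\mathbb Z^m$ that is annihilated by $f$ and generates a subgroup of finite index. Let $B$ be a positive multiple of $f(0)$ and of this index. Put $\eta=1/\sum_j|f_j|$ and $Z=\exp(k^{2/3})$.*

*Let $\Xi_k$ be the set of $\xi\in\mathbb T^m$ whose order is at most $Z^2$ and coprime to $B$. Let $n_k(\xi)$ count the indices $i\in[k,2k)$ with $\|\xi\cdot t_i\|\ge\eta$. Then, for each $\kappa\in(0,1)$,*
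$$\sum_{\xi\in\Xi_k}\kappa^{n_k(\xi)}\to1\qquad(k\to\infty).$$

*Proof.* We first claim that there is a constant $C$ with the following property. If an integer sequence $x_0,\ldots,x_{\ell-1}$ is annihilated by $f$ and bounded by $Y\ge2$ in absolute value, and $\ell\ge C\log Y$, then it is zero.

Suppose $f$ is irreducible, with roots $\beta_1,\ldots,\beta_d$. By Kronecker's theorem we may assume $|\beta_1|>1$. Write $x_i=\sum_j\gamma_j\beta_j^i$. The $\gamma_j$ are conjugate, so if $x\neq0$, none of them vanishes. Then
$$\det(x_{i+j})_{i,j<d}=\mathrm{disc}(f)\prod_j\gamma_j$$
is a nonzero integer. Solving for the $\gamma_j$ from the first $d$ terms gives $\gamma_j=O(Y)$. Solving from the last $d$ terms gives $\gamma_1\beta_1^{\ell}=O(Y)$. Hence $|\beta_1|^\ell=O(Y^d)$, which proves the claim in this case.

If $f=f_1f_2$ with nonconstant monic factors, apply $f_1$ to $x$. The result is annihilated by $f_2$ and is $O(Y)$, so it vanishes by induction on the degree. Then $f_1$ annihilates $x$, and induction applies again.

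Now let $\delta_i(\xi)\in(-\frac12,\frac12]$ represent $\xi\cdot t_i$, and call $i$ *large* if $|\delta_i(\xi)|\ge\eta$. The *carry* $\sum_jf_j\delta_{i+j}(\xi)$ at $i$ is a bounded integer. It vanishes unless one of $i,\ldots,i+d$ is large. Inside $[k,2k)$, choose $K=\lfloor k/\ell\rfloor$ disjoint windows of length $\ell=\lceil4C\log Z\rceil$.

The carries computed within any one window determine $\xi\in\Xi_k$. Indeed, suppose they agree for $\xi$ and $\xi'$. Multiplying $\delta_i(\xi)-\delta_i(\xi')$ by the two orders gives an integer sequence on the window, annihilated by $f$ and bounded by $Z^4$. By the claim, $(\xi-\xi')\cdot t_i=0$ on the window. The order of $\xi-\xi'$ is coprime to $f(0)$, so the recurrence extends this equality in both directions to all $i\ge i_0$. The order is also coprime to the index, so $\xi=\xi'$.

For $\xi\ne0$, let $j(\xi)$ be the least number of large indices in a window. Then $j(\xi)\ge1$, since otherwise the carries in that window would agree with those of $0$. Also $n_k(\xi)\ge Kj(\xi)$.

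An element with $j(\xi)=j$ is specified by a window, $j$ indices in it, and at most $(d+1)j$ bounded carries. There are at most $K(C'\ell)^j$ such elements, for a constant $C'$. The nonzero $\xi$ therefore contribute at most $K\sum_{j\ge1}(C'\ell\kappa^K)^j$. This tends to $0$, since $K$ has order $k^{1/3}$. ∎

**Theorem 21.** *$\mathrm{EREG}\in\mathbf{SublangEx}_{\mathbb P}$.*

*Proof.* By Proposition 5(b), it suffices to prove rigidity. Suppose that $L,L'\in\mathrm{EREG}$ and that $L'[\mathbb P]$ is a proper subset of $L[\mathbb P]$. By Proposition 5(a), $r_L(w)\ne r_{L'}(w)$ for all long $w$. For $w\in L'[\mathbb P]$, both ranks are prime, and counting the sampled words below $w$ shows that $r_L(w)\ge r_{L'}(w)$.

We estimate in two ways the probability that a suitable random word belongs to $L'[\mathbb P]$. Implied constants depend only on $L$ and $L'$.

*Choice of loops.* In the product automaton, consider the strongly connected components of the states used by words of $L'$. Let $\lambda>1$ be the largest spectral radius of their adjacency matrices. Choose a component $S$ of radius $\lambda$ from which no other such component can be reached.

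Since $S$ is not a single cycle, there are a word $x$ leading to a state $q\in S$, loops $y_0<y_1$ after $x$ of equal length, and a word $z$ with $xz\in L'$. Let $U_L$ and $U_{L'}$ be given by Proposition 6(b).

We may assume that no root of $U_L$ or $U_{L'}$ is a root of unity. To arrange this, first replace $y_0,y_1$ by equal powers, so that $\zeta^{|y_0|}=1$ for every root of unity $\zeta$ that is an eigenvalue of the automaton. Replacing $(y_0,y_1)$ by $(y_0y_1,y_1y_0)$ then changes each $U(m)$ to $U(m+|y_0|)-U(m)$. This lowers the degree of the coefficient of each $\zeta^m$, and finitely many repetitions remove these terms.

Let $g$ be the period of $S$. Let $S_0$ consist of the states of $S$ reached from $q$ by words of length divisible by $g$. There is a multiple $T_0$ of $g$ such that, for each $s\in S_0$, we can fix words $\pi_s$ leading from $s$ to $q$ and $\pi'_s$ leading from $q$ to $s$, both of length $T_0$. Put
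$$T=2T_0+|y_0|,\qquad u'_i=U_{L'}(iT+T_0+|z|),\qquad u_i=U_L(iT+T_0+|z|).$$
There are loops at $q$ of length $iT+T_0$, so $u'_i\ge1$. From some index $i_0$ on, both sequences are annihilated by a polynomial $f$ as in Proposition 20.

*Lower bound.* For large $k$, choose $w$ uniformly from
$$\Omega_k=\{xv\in L'\mid |v|=2kT+|z|\}.$$
By the Perron–Frobenius theorem, $\mathrm{card}(\Omega_k)\ge c_0\lambda^{2kT}$ for some $c_0>0$. The $L'$-ranks of these words form an interval, and are at most $k^{O(1)}\lambda^{2kT}$. The prime number theorem with error term $O(X\exp(-c\sqrt{\log X}))$ (see [IK04]) therefore gives a constant $c_1>0$ with
$$\Pr[w\in L'[\mathbb P]]\ge c_1/k. \tag{6}$$
These ranks are at least $\mathrm{card}(\Omega_{k-1})$. So they exceed $Z=\exp(k^{2/3})$ when $k$ is large.

*Conditioning.* By the choice of $S$, there is a $\lambda_1\in(1,\lambda)$ such that $O(\lambda^j\lambda_1^{2kT-j})$ words of $\Omega_k$ leave $S$ at the $j$-th letter of $v$. So the probability of leaving $S$ within the first $kT$ letters is exponentially small. We discard this event.

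Write $v=v_{2k-1}\cdots v_kv'$, where each block $v_i$ has length $T$. Condition on $v'$ and on the states at the block boundaries, which lie in $S_0$. The blocks are then independent, and each is uniform among the words of length $T$ joining its two states.

Call a block from $s$ to $s'$ *special* if it is $\pi_sy_\epsilon\pi'_{s'}$ for some $\epsilon\in\{0,1\}$. Each block is special with probability at least $|\Sigma|^{-T}$. Condition further on the set $J\subseteq[k,2k)$ of indices of special blocks, and on all other blocks. The remaining bits $\epsilon_i$, $i\in J$, are independent and uniform. By Proposition 6(b),
$$(r_{L'}(w),r_L(w))=(c',c)+\sum_{i\in J}\epsilon_i(u'_i,u_i),$$
where $c'$ and $c$ are fixed by the conditioning and are at most $\exp(O(k))$.

We write the two ranks as affine forms $\psi'(t)$ and $\psi(t)$ in $t=\sum_{i\in J}\epsilon_it_i\in\mathbb Z^m$. There are two cases.

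- *The sequences $u'$ and $u$ are not eventually proportional.* Let $m=2$, $t_i=(u'_i,u_i)$, $(\psi'(t),\psi(t))=(c',c)+t$ and $\Delta=1$.
- *They are eventually proportional.* After increasing $i_0$, write $(u'_i,u_i)=(bt_i,at_i)$, with $b\ge1$ and $a\ge0$ coprime. Let $m=1$, $\psi'(t)=c'+bt$, $\psi(t)=c+at$ and $\Delta=|ac'-bc|$.

The second case has two degenerate possibilities. If $a=0$, then Proposition 6(b) shows that $w\notin L$ unless $J=\emptyset$. The latter event is exponentially unlikely, contradicting (6). So $a\ge1$. If $\Delta=0$, then $a\,r_{L'}(w)=b\,r_L(w)$, which is impossible for two distinct large primes. So only conditionings with $\Delta\ge1$ contribute to (6).

In both cases the $t_i$, $i\ge i_0$, generate a subgroup of finite index. Fix an even $B$ as in Proposition 20, divisible by $ab$ in the second case.

*Upper bound.* For a prime $p\nmid B\Delta$, the proportion $\omega(p)$ of residues $t$ modulo $p$ with $p\mid\psi'(t)\psi(t)$ is $2/p-1/p^2$ in the first case and $2/p$ in the second.

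Selberg's sieve [IK04, Chapter 6] provides real weights $\mu_d$, with $\mu_1=1$, indexed by the squarefree $d\le Z$ coprime to $B\Delta$, such that the periodic function
$$\nu(t)=\Big(\sum_{d\mid\psi'(t)\psi(t)}\mu_d\Big)^2\quad\text{has mean}\quad \bar\nu=\Big(\sum_d\prod_{p\mid d}\frac{\omega(p)}{1-\omega(p)}\Big)^{-1}.$$
Here $\omega(p)/(1-\omega(p))\ge(1-1/p)^{-2}-1$. Hence, with $\phi$ denoting Euler's function,
$$\frac1{\bar\nu}\ \ge\ \Big(\sum_{n\le\sqrt Z,\ \gcd(n,B\Delta)=1}\frac1n\Big)^2\ \ge\ \Big(\frac{\phi(B\Delta)}{B\Delta}\cdot\frac{\log Z}2\Big)^2.$$
Since $\Delta\le\exp(O(k))$, we have $B\Delta/\phi(B\Delta)=O(\log k)$. Thus $\bar\nu=O(k^{-4/3}\log^2k)$, uniformly in the conditioning.

If $w\in L'[\mathbb P]$, both ranks are primes exceeding $Z$, and so $\nu(t)=1$. Expanding the square writes $\nu$ as a sum of functions whose periods are at most $Z^2$ and coprime to $B$. Hence its Fourier expansion is supported on $\Xi_k$. Since $\nu\ge0$, each Fourier coefficient has modulus at most $\bar\nu$. Averaging over the bits $\epsilon_i$ bounds the conditional probability of $w\in L'[\mathbb P]$ by
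$$O(k^{-4/3}\log^2k)\sum_{\xi\in\Xi_k}\prod_{i\in J}|\cos(\pi\,\xi\cdot t_i)|.$$

Now average over $J$. The events $i\in J$ are independent, so the product has mean at most $\kappa^{n_k(\xi)}$, where $\kappa=1-|\Sigma|^{-T}(1-\cos\pi\eta)<1$. By Proposition 20,
$$\Pr[w\in L'[\mathbb P]]=O(k^{-4/3}\log^2k).$$
For large $k$, this contradicts (6). ∎

## 5 Conclusion

A fixed and simple rule for withholding data can remove Gold's obstacle for the regular languages of exponential growth. For recursive systematic samplings, this happens exactly when the step is transcendental. An algebraic step fails because some regular language has word counts adapted to it.

Several questions remain. We do not know whether one learner suffices for all of REG at the step $e$ or $\pi$. The proof of Theorem 18 shows that this depends on the fractional parts of the rate multiplied by exponentially growing recurrent sequences.

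The corresponding question for the primes meets a classical problem. Suppose $2^p-1$ were prime for all large primes $p$. Let $L=\{0,1\}^*$, and let $L'$ consist of the first $m$ words of $L$ and all $0^n$ with $n\ge m$. Then $0^n$ has rank $n$ in $L'$ and rank $2^n-1$ in $L$, so $L'[\mathbb P]\subseteq L[\mathbb P]$ for large $m$. By Proposition 2, $\mathrm{REG}\in\mathbf{SublangBc}_{\mathbb P}$ would therefore imply that infinitely many Mersenne numbers with prime exponent are composite.

Theorem 19 does not characterize the sets of steps that admit a common learner. We also have no bounds on the amount of data needed, and it would be interesting to relate such bounds to transcendence measures of the step. Finally, the proofs rely on linear recurrences, and we do not know whether Theorem 16 has an analogue for unambiguous context-free languages.
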